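# An approximation scheme and conditional lower bounds for multi-period sparse behavioral portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-period sparse behavioral portfolio model values the ranked returns of all periods by cumulative prospect theory. It charges $\ell_1$ penalties with weights $\tau_1$ on holdings and $\tau_2$ on turnover. The existing algorithm aims at a stationary point, whereas this study addresses the global optimum. We assume a power value function with exponent $\alpha<1$ and probability weights that are Hölder continuous of order greater than $\alpha/2$. In each period, the expected returns must not all be equal. For $\tau_1>0$ and $\varrho=\tau_2/\tau_1$, we compute an exactly feasible plan with a global error bound. The error is at most $\varepsilon$ times the sum of an optimal plan's holding penalty and the $\alpha$-th power of its root-mean-square return. The running time is $(1/\varepsilon)^{O((1+\varrho)/\varepsilon)}$ times a polynomial of fixed degree in the length and numerical magnitude of the data. Suppose also that the loss weighting function is convex and strictly increasing on some interval. Then, under the gap exponential time hypothesis, the exponent is optimal up to a constant factor for $\varrho\ge1$. For $\tau_1=0$, there is no polynomial-time approximation scheme unless P = NP. The Tversky–Kahneman preferences satisfy all of these conditions.

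**Keywords:** portfolio optimization; multi-period; cumulative prospect theory; fused LASSO; approximation scheme; computational complexity

**Mathematics Subject Classification:** 91G10, 90C26, 68W25, 68Q17

## 1. Introduction

An investor who plans over several periods must weigh risk and return against the costs of holding and changing positions. With convex preferences, this leads to tractable models [1], such as the fused LASSO model of Corsaro et al. [2]. Observed preferences are better described by cumulative prospect theory (CPT) [3], whose value function is S-shaped and whose decision weights depend on ranks. Wang et al. [4] combined the two in the multi-period sparse behavioral portfolio (MSBP) model, in order to study the restraining effect of sparse regularization on behavioral portfolios. They proposed an alternating direction method of multipliers (ADMM) for finding a stationary point.

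Other numerical work on CPT portfolios is also local. Luxenberg et al. [5] developed minorization and convex–concave procedures. Cui et al. [6] introduced an ADMM and solved its rank-dependent subproblem globally, but their guarantee for the full problem concerns stationarity. Wu et al. [7] studied a symmetric ADMM.

Global guarantees are known in neighboring settings. Brihaye et al. [8] approximated the optimal CPT value of a finite Markov decision process in time exponential in the number of outcomes. Chakrabarty and Swamy [9] treated symmetric norm objectives, and Chen et al. [10] approximated minimum-norm paths by dynamic programming. These results do not cover the MSBP model. Its objective is not a norm, and the state passed between periods is an entire portfolio, so a discretized state space is exponential in the number of assets.

To our knowledge, it was not known whether the MSBP model can be approximated globally in polynomial time. We show that the answer is governed by the ratio $\varrho=\tau_2/\tau_1$ of the turnover penalty to the holding penalty. Under Assumptions 2.1 and 3.1 on preferences and data, and with accuracy measured as in Definition 1, the contributions are the following.

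(i) For $\tau_1>0$, we compute an $\varepsilon$-optimal plan in time $(1/\varepsilon)^{O((1+\varrho)/\varepsilon)}$ times a polynomial in the length and magnitude of the data (Theorem 1). The degree depends only on the preferences. The numbers of assets and periods are unrestricted, and no leverage bound is imposed.

(ii) Suppose that the loss weighting function is convex and strictly increasing on some interval. Under the gap exponential time hypothesis (Gap-ETH), time $(1/\varepsilon)^{c\varrho/\varepsilon}$ times a polynomial is impossible for some $c>0$. This holds for each fixed ratio and for each fixed small accuracy (Theorem 2). For $\varrho\ge1$, the exponent in (i) is therefore optimal up to a constant factor.

(iii) Under the same condition on the weights, the model with $\tau_1=0$ cannot be solved to a certain fixed accuracy in polynomial time unless P = NP (Theorem 2). The sparsity penalty is thus what makes global approximation possible.

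The algorithm adapts Baker's shifting technique [11] and the rounding of criterion vectors in dynamic programming [10, 12]. The lower bound uses Machina's idea of a local utility function [13], and it groups Boolean choices into a larger alphabet, as in [14].

Section 2 describes the preferences, and Section 3 states the model. Section 4 presents the algorithm, which is analyzed in Section 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Cumulative prospect theory

We take the reference point to be zero. The value function is $U(z)=z^\alpha$ for $z\ge0$ and $U(z)=-\mu(-z)^\alpha$ for $z<0$. Gains and losses have weighting functions $\omega_+$ and $\omega_-$.

**Assumption 2.1.** *The numbers $\alpha\in(0,1)$ and $\mu\ge1$ are rational. The functions $\omega_\pm:[0,1]\to[0,1]$ are nondecreasing, fix $0$ and $1$, and can be evaluated to any precision in polynomial time. They are Hölder continuous of some order $\gamma\in(\alpha/2,1]$.*

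The estimates of [3], which are used in [4], are $\alpha=0.88$, $\mu=2.25$ and
$$\omega_\pm(p)=\frac{p^{\gamma_\pm}}{\big(p^{\gamma_\pm}+(1-p)^{\gamma_\pm}\big)^{1/\gamma_\pm}},\qquad \gamma_+=0.61,\quad\gamma_-=0.69. \tag{2.1}$$
They satisfy Assumption 2.1 with $\gamma=0.61$. The preferences are fixed throughout. The letter $C$ denotes positive constants that depend only on them and may change from line to line.

For $\mathbf y\in\mathbb R^m$, put
$$S^\pm_{\mathbf y}(t)=\frac{\#\{j:\pm y_j>t\}}m,\qquad \sigma(\mathbf y)=\Big(\frac1m\sum_j y_j^2\Big)^{1/2}.$$
The CPT value of $\mathbf y$ is
$$V(\mathbf y)=\int_0^\infty\big[\omega_+(S^+_{\mathbf y}(t))-\mu\,\omega_-(S^-_{\mathbf y}(t))\big]\,d(t^\alpha). \tag{2.2}$$
Equivalently, $V(\mathbf y)=\sum_jc_jU(y_{[j]})$, where $y_{[1]}\le\dots\le y_{[m]}$. The weight $c_j$ equals
$$c_j^+=\omega_+\Big(\frac{m-j+1}m\Big)-\omega_+\Big(\frac{m-j}m\Big)\quad\text{or}\quad c_j^-=\omega_-\Big(\frac jm\Big)-\omega_-\Big(\frac{j-1}m\Big),$$
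according to whether $y_{[j]}$ is a gain or a loss. A single weighting function $\omega$ corresponds to $\omega_+=\omega$ and $\omega_-(p)=1-\omega(1-p)$. Note that $V(s\mathbf y)=s^\alpha V(\mathbf y)$ for $s>0$, and that $V(\mathbf y)\le\|\mathbf y\|_\infty^\alpha$.

**Lemma 1.** *Let $\theta=\alpha(2\gamma-\alpha)/2\in(0,1)$.*

*(a) For fixed $\beta\in(0,2\gamma)$, we have $\int_0^\infty\omega_\pm(S^\pm_{\mathbf y}(t))\,d(t^\beta)\le C_\beta\,\sigma(\mathbf y)^\beta$. In particular, $|V(\mathbf y)|\le C\sigma(\mathbf y)^\alpha$.*

*(b) If $\sigma(\mathbf y),\sigma(\mathbf y')\le Q$ with $Q\ge1$, and $d=\|\mathbf y-\mathbf y'\|_1/m$, then $|V(\mathbf y)-V(\mathbf y')|\le CQ^2d^\theta$.*

*Proof.* Chebyshev's inequality gives
$$\omega_\pm(S^\pm_{\mathbf y}(t))\le\min\{1,\ C\sigma(\mathbf y)^{2\gamma}t^{-2\gamma}\}. \tag{2.3}$$
Splitting the integral at $t=\sigma(\mathbf y)$ proves (a).

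For (b), part (a) allows us to assume $0<d\le1$. By subadditivity and concavity of $t^\alpha$,
$$\int_0^\infty|S^\pm_{\mathbf y}-S^\pm_{\mathbf y'}|\,d(t^\alpha)\le\frac1m\sum_j|y_j-y_j'|^\alpha\le d^\alpha .$$
Let $T\ge1$. By Hölder's inequality, the range $t\le T$ contributes at most $CT^\alpha d^{\alpha\gamma}$ to $|V(\mathbf y)-V(\mathbf y')|$. By (2.3), the range $t>T$ contributes at most $CQ^2T^{\alpha-2\gamma}$. Take $T=d^{-\alpha/2}$. □

## 3. The multi-period sparse behavioral portfolio model

There are $m$ periods and $n$ assets. Period $j$ has an expected return vector $\mathbf r_j$ and a positive semidefinite covariance matrix $H_j$. A *plan* is a vector $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{mn}$. Its period returns are $(G\mathbf w)_j=\mathbf r_j^\top\mathbf w_j$, and its convex cost is
$$J(\mathbf w)=\frac12\sum_{j=1}^m\mathbf w_j^\top H_j\mathbf w_j+\tau_1\|\mathbf w\|_1+\tau_2\sum_{j=1}^{m-1}\|\mathbf w_{j+1}-\mathbf w_j\|_1,$$
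where $\tau_1,\tau_2\ge0$. Write $x_j=\mathbf 1^\top\mathbf w_j$ for the wealth at date $j\le m$, and let $x_{m+1}=\xi$ be the prescribed terminal wealth. With initial wealth one, model (3.2) of [4] reads
$$\text{(MSBP)}\qquad\min_{\mathbf w}\ F(\mathbf w):=J(\mathbf w)-V(G\mathbf w)\quad\text{s.t.}\quad x_1=1,\quad x_{j+1}=x_j+\mathbf r_j^\top\mathbf w_j\ \ (1\le j\le m). \tag{3.1}$$
We set $\varrho=\tau_2/\tau_1$, with $\varrho=\infty$ when $\tau_1=0$.

**Assumption 3.1.** *The data are rational, and an integer $\Gamma\ge2$ is given with the following properties. The numbers $\xi,\tau_1,\tau_2$ and all entries of $\mathbf r_j$ and $H_j$ have absolute value at most $\Gamma$. Either $\tau_1=0$ or $\tau_1\ge1/\Gamma$. In each period, $\max_ir_{j,i}-\min_ir_{j,i}\ge1/\Gamma$.*

Such a $\Gamma$ exists whenever every period has two assets with different expected returns. The *size* of an instance is its bit length plus $\Gamma$, and "polynomial time" refers to this size.

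The function $F$ is continuous. Since $\alpha<1$, it is coercive if $\tau_1>0$ or if all $H_j$ are positive definite. Feasible plans exist by the proof of Lemma 3 below, so a global minimizer exists in both cases.

Because $F$ is a difference, its minimum can be zero. We therefore measure the error against the scale of its terms.

**Definition 1.** *A feasible plan $\hat{\mathbf w}$ is $\varepsilon$-optimal if*
$$F(\hat{\mathbf w})\le F(\mathbf w)+\varepsilon\big(\tau_1\|\mathbf w\|_1+\sigma(G\mathbf w)^\alpha\big)\quad\text{for every feasible }\mathbf w .$$
*It is weakly $\varepsilon$-optimal if, for some global minimizer $\mathbf w^*$,*
$$F(\hat{\mathbf w})\le F(\mathbf w^*)+\varepsilon\big(J(\mathbf w^*)+\sigma(G\mathbf w^*)^\alpha\big).$$

When a minimizer exists, the first property implies the second. Our algorithm achieves the first, and our lower bounds hold even for the second.

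## 4. Solving method combining convex subproblems and dynamic programming

In Sections 4 and 5, Assumptions 2.1 and 3.1 hold, $\tau_1>0$, and $\varepsilon\in(0,1/2]$. The periods are coupled through ranks, wealth and turnover. We treat these couplings in turn.

### 4.1. Discretizing the period returns

Fix an integer $k_0$ such that $\alpha k_0\ge1$ and $\beta:=\alpha+1/k_0<2\gamma$. For an integer $K\ge2$, let
$$t_k=\Big(\frac{k}{K-k}\Big)^{k_0},\qquad 0\le k\le K-1 .$$
The points $\pm t_1,\dots,\pm t_{K-1}$ divide the real line into $2K-1$ closed *cells*, two of which are unbounded. The *label* of a cell is its point nearest to zero.

For a vector $\mathbf q$ of labels, let $\psi(\mathbf q)$ be the vector of the $2K-2$ counts
$$\psi_k^\pm(\mathbf q)=\#\{j:\pm q_j\ge t_k\},\qquad 1\le k\le K-1.$$
These counts are additive under concatenation. Put $\vartheta=K^{-\lceil(\alpha k_0+1)/\gamma\rceil}$.

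**Lemma 2.** *There is a constant $C_1\ge1$ with the following properties.*

*(a) If $\mathbf z\in\mathbb R^m$ and each $z_j$ lies in the cell with label $q_j$, then $|V(\mathbf z)-V(\mathbf q)|\le C_1(1+\sigma(\mathbf z)^2)/K$.*

*(b) If label vectors $\mathbf q,\mathbf q'$ of length $m$ satisfy $\|\psi(\mathbf q)-\psi(\mathbf q')\|_\infty\le\vartheta m$, then $|V(\mathbf q)-V(\mathbf q')|\le C_1/K$.*

*Proof.* We first show that every $z\ge0$ in the cell with label $t_k$ satisfies
$$0\le z^\alpha-t_k^\alpha\le C(1+z^\beta)/K. \tag{4.1}$$
If $k=K-1$, then $z^{1/k_0}\ge K-1$, so $z^\alpha\le z^\beta/(K-1)$.

For $k\le K-2$, let $\varphi(v)=(v/(1-v))^{\alpha k_0}$. Then $t_k^\alpha=\varphi(k/K)$ and $\varphi'(v)\le C(1-v)^{-\beta k_0}$. For $v\in[k/K,(k+1)/K]$,
$$\frac1{1-v}\le\frac{2K}{K-k}=2\big(1+t_k^{1/k_0}\big).$$
Hence $t_{k+1}^\alpha-t_k^\alpha\le C(1+t_k^\beta)/K$, and (4.1) follows.

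If $z_j<z_l$, then $q_j\le q_l$. Thus one permutation sorts both $\mathbf z$ and $\mathbf q$. By (4.1) and Lemma 1(a), the gain parts of $V(\mathbf z)$ and $V(\mathbf q)$ differ by at most
$$\frac CK\Big(1+\sum_jc_j^+(z_{[j]})_+^\beta\Big)=\frac CK\Big(1+\int_0^\infty\omega_+(S^+_{\mathbf z}(t))\,d(t^\beta)\Big)\le\frac CK\big(1+\sigma(\mathbf z)^2\big).$$
The loss parts are treated in the same way. This proves (a).

By (2.2),
$$V(\mathbf q)=\sum_{k=1}^{K-1}(t_k^\alpha-t_{k-1}^\alpha)\big[\omega_+(\psi_k^+/m)-\mu\,\omega_-(\psi_k^-/m)\big].$$
The difference in (b) is therefore at most $CK^{\alpha k_0}\vartheta^\gamma\le C/K$. □

### 4.2. Discretizing the wealth

Put $s_0=\Gamma^{-\lceil1/\alpha\rceil}$, so that $s_0^\alpha\le\tau_1$.

**Lemma 3.** *One can compute a feasible plan $\mathbf w^0$, an integer $R\le(m\Gamma)^C$ and a rational $\delta$ with $(\varepsilon/(m\Gamma))^C\le\delta\le s_0/4$, such that the following holds. If $\mathbf w$ is feasible and $F(\mathbf w)\le F(\mathbf w^0)$, then $\|\mathbf w\|_1\le R$. Moreover, there is a feasible $\mathbf w'$ whose wealths $x_2',\dots,x_m'$ lie in $\delta\mathbb Z\cap[-R,R]$ and which satisfies*
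$$\|\mathbf w'-\mathbf w\|_1\le1,\qquad\|G\mathbf w'-G\mathbf w\|_\infty\le2\delta,\qquad F(\mathbf w')\le F(\mathbf w)+\frac{\varepsilon}{4\Gamma}.$$

*Proof.* Let assets $i$ and $i'$ have the smallest and largest expected returns in period $j$. For real $a,b$, the vector
$$\mathbf d=a\mathbf e_i+\frac{b-r_{j,i}a}{r_{j,i'}-r_{j,i}}(\mathbf e_{i'}-\mathbf e_i)$$
satisfies
$$\mathbf 1^\top\mathbf d=a,\qquad\mathbf r_j^\top\mathbf d=b,\qquad\|\mathbf d\|_1\le3\Gamma^2(|a|+|b|). \tag{4.2}$$
Use (4.2) to build a plan $\mathbf w^0$ with $x_1=\dots=x_m=1$, zero returns before period $m$, and last return $\xi-1$. Then $F(\mathbf w^0)\le(m\Gamma)^C$. Since
$$F(\mathbf w)\ge\|\mathbf w\|_1/\Gamma-(\Gamma\|\mathbf w\|_1)^\alpha$$
and $\alpha<1$, we obtain $R$.

Now round $x_2,\dots,x_m$ toward zero to multiples of $\delta$. Each required return $x_{j+1}-x_j$ changes by at most $2\delta$. By (4.2), these changes are realized by a feasible $\mathbf w'$ with $\|\mathbf w'-\mathbf w\|_1\le9m\Gamma^2\delta$.

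Take $\delta$ small enough that this distance is at most one. On the $\ell_1$ ball of radius $R+1$, the function $J$ is $(m\Gamma)^C$-Lipschitz. Together with Lemma 1(b), this gives $|F(\mathbf w')-F(\mathbf w)|\le(m\Gamma)^C\delta^\theta$. Hence a $\delta$ of the stated size suffices. □

We write $X_1=\{1\}$, $X_{m+1}=\{\xi\}$, and $X_j=\delta\mathbb Z\cap[-R,R]$ for $2\le j\le m$.

### 4.3. Solving and merging the block subproblems

Fix a length $L$, an offset $o\in\{0,\dots,L-1\}$ and a scale $s>0$. Cut the horizon after every period $j<m$ with $j\equiv o\pmod L$. This produces blocks of at most $L$ periods. At a cut, we charge the cost of selling the old portfolio and buying the new one in full. Adjacent blocks then need to agree only on the wealth.

Choose a rational $\lambda\in[\lambda_0,2\lambda_0]$, where $\lambda_0=C_1s^{\alpha-2}/(Km)$. For a block $I=\{i,\dots,l\}$, define
$$\begin{aligned}J_I(\mathbf w)={}&\sum_{j\in I}\Big[\tfrac12\mathbf w_j^\top H_j\mathbf w_j+\tau_1\|\mathbf w_j\|_1+\lambda(\mathbf r_j^\top\mathbf w_j)^2\Big]+\tau_2\sum_{j=i}^{l-1}\|\mathbf w_{j+1}-\mathbf w_j\|_1\\&+\tau_2\|\mathbf w_i\|_1\,1_{\{i>1\}}+\tau_2\|\mathbf w_l\|_1\,1_{\{l<m\}} .\end{aligned}$$
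The term with $\lambda$ pays for the quadratic error in Lemma 2(a). The sum $\tilde J=\sum_IJ_I$ satisfies
$$0\le\tilde J(\mathbf w)-J(\mathbf w)-\lambda\|G\mathbf w\|_2^2\le\tau_2\sum_{j<m,\ j\equiv o}\big(\|\mathbf w_j\|_1+\|\mathbf w_{j+1}\|_1\big). \tag{4.3}$$

For $x\in X_i$, $x'\in X_{l+1}$ and labels $(q_j)_{j\in I}$, consider the subproblem
$$\begin{aligned}\min\ &J_I(\mathbf w)\\ \text{s.t. }&(\mathbf w_j)_{j\in I}\text{ is self-financing from wealth }x\text{ to wealth }x',\\&\mathbf r_j^\top\mathbf w_j/s\text{ lies in the cell with label }q_j\quad(j\in I).\end{aligned} \tag{4.4}$$
After the absolute values are split, this is a rational convex quadratic program with an objective bounded below. Such a program can be solved exactly, or found infeasible, in time polynomial in its bit length [15].

Place the blocks in order at the leaves of a balanced binary tree. It has at most $D=\lceil\log_2m\rceil+1$ levels. We identify a node with its set $I$ of periods. A *record* at $I$ consists of a self-financing partial plan on $I$, its two end wealths, its labels $\mathbf q$, and the sum of its block costs.

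To *prune* a set of records, group them by their end wealths and by the integer vector
$$\big\lfloor D\,\psi(\mathbf q)/(\vartheta|I|)\big\rfloor,$$
and keep one cheapest record in each group.

**Algorithm 1.** Approximation scheme for model (3.1)

*Input:* an instance and $\varepsilon$. Set $K=\lceil48C_1/\varepsilon\rceil$ and $L=\lceil16(1+\varrho)/\varepsilon\rceil$. Compute $\mathbf w^0,R,\delta$ from Lemma 3, and start a candidate list with $\mathbf w^0$.

1. For each $s\in\{s_0,2s_0,4s_0,\dots\}$ with $s\le4\Gamma R$, and each offset $o$, perform Steps 2–4.
2. At each leaf, solve (4.4) for all end wealths and label vectors. Prune the resulting records.
3. Moving up the tree, concatenate all pairs of records of the two children that agree on the intermediate wealth. Prune at each node.
4. Add the plans of all records at the root to the candidate list.
5. Evaluate $F$ at each candidate to within $\varepsilon/(8\Gamma)$, and return one with the least computed value.

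## 5. Approximation analysis

Every candidate satisfies the constraints of (3.1) exactly. We first bound the effect of pruning.

**Lemma 4.** *Fix $s$ and $o$. Let $\mathbf w'$ be feasible with $x_j'\in X_j$ for all $j$, and let $\mathbf q'$ label cells containing the entries of $G\mathbf w'/s$. Then some record at the root has a plan $\bar{\mathbf w}$ and labels $\bar{\mathbf q}$ with*
$$\tilde J(\bar{\mathbf w})\le\tilde J(\mathbf w'),\qquad\|\psi(\bar{\mathbf q})-\psi(\mathbf q')\|_\infty\le\vartheta m .$$

*Proof.* We prove the following claim by induction on the height $h$ of a node $I$, where leaves have height zero. The node retains a record with the same end wealths as the restriction of $\mathbf w'$ to $I$, with no greater cost, and with counts that differ by at most $(h+1)\vartheta|I|/D$.

Pruning replaces a record by one with the same end wealths and no greater cost. It changes each count by at most $\vartheta|I|/D$. At a leaf, the restriction of $\mathbf w'$ is feasible for one of the problems (4.4), so the claim holds.

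At an inner node, concatenate the records given by the claim for its two children. Their count errors sum to at most $h\vartheta|I|/D$, and pruning adds at most $\vartheta|I|/D$. At the root, $h+1\le D$. □

**Theorem 1.** *Suppose that Assumptions 2.1 and 3.1 hold, $\tau_1>0$ and $0<\varepsilon\le1/2$. Then Algorithm 1 returns an $\varepsilon$-optimal plan in time*
$$(1/\varepsilon)^{C(1+\varrho)/\varepsilon}\cdot(\mathrm{size})^{C},$$
*where $C$ depends only on the preferences.*

*Proof.* Let $\mathbf w$ be feasible, and put $\mathcal E=\tau_1\|\mathbf w\|_1+\sigma(G\mathbf w)^\alpha$. Since $\|\mathbf w\|_1\ge x_1=1$, we have $\mathcal E\ge\tau_1\ge1/\Gamma$. Step 5 therefore loses at most $\varepsilon\mathcal E/4$. It suffices to find a candidate with objective value at most $F(\mathbf w)+3\varepsilon\mathcal E/4$.

If $F(\mathbf w)>F(\mathbf w^0)$, then $\mathbf w^0$ is such a candidate. Otherwise, take $\mathbf w'$ from Lemma 3. It satisfies $\|\mathbf w'\|_1\le2\|\mathbf w\|_1$ and $F(\mathbf w')\le F(\mathbf w)+\varepsilon\mathcal E/4$.

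Since $\sigma(G\mathbf w')\le2\Gamma R$, Step 1 includes a least scale $s\ge\sigma(G\mathbf w')$. For this scale,
$$s\le\max\{s_0,\ 2\sigma(G\mathbf w)+4\delta\}\le2\sigma(G\mathbf w)+s_0,\qquad\text{so}\qquad s^\alpha\le2\mathcal E .$$
Each boundary between periods is cut for exactly one offset. Hence, for some $o$, the right side of (4.3) at $\mathbf w'$ is at most $2\tau_2\|\mathbf w'\|_1/L\le\varepsilon\mathcal E/4$.

Use this $s$ and $o$, and take $\bar{\mathbf w},\bar{\mathbf q}$ from Lemma 4. Put $\eta=C_1s^\alpha/K$. Lemma 2(a) and homogeneity give
$$V(G\bar{\mathbf w})\ge s^\alpha V(\bar{\mathbf q})-\eta-\lambda\|G\bar{\mathbf w}\|_2^2,\qquad s^\alpha V(\mathbf q')\ge V(G\mathbf w')-2\eta .$$
Also, $\lambda\|G\mathbf w'\|_2^2\le2\eta$. Using (4.3), Lemma 4 and Lemma 2(b), we obtain
$$\begin{aligned}F(\bar{\mathbf w})&\le\tilde J(\bar{\mathbf w})-s^\alpha V(\bar{\mathbf q})+\eta\\&\le\tilde J(\mathbf w')-s^\alpha V(\mathbf q')+2\eta\\&\le F(\mathbf w')+\varepsilon\mathcal E/4+6\eta .\end{aligned}$$
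The choice of $K$ gives $6\eta\le\varepsilon\mathcal E/4$. This proves the accuracy claim.

For the running time, the number of scales and the sizes of the sets $X_j$ are polynomial in $m$, $\Gamma$ and $1/\varepsilon$. There are $L$ offsets and fewer than $2m$ nodes. For fixed end wealths, a leaf requires at most $(2K)^L$ quadratic programs. For fixed end and intermediate wealths, an inner node examines at most
$$(D/\vartheta+1)^{4K}\le(2/\vartheta)^{4K}(4K)!\,\exp(D)\le K^{CK}m^2$$
pairs of records.

Every stored plan is a concatenation of solutions of (4.4). Thus all bit lengths are polynomial in the size, $K$ and $L$. The total time is $K^{C(K+L)}(\mathrm{size})^C$, which has the stated form. □

**Remark 1.** Rescaling $H_j,\tau_1,\tau_2$ by a common factor changes the relative weight of the CPT term and leaves $\varrho$ unchanged. Theorem 1 therefore also covers, for example, costs averaged over the periods. It applies to the ESG model (6.2) of [4] whenever the adjusted data satisfy Assumption 3.1.

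## 6. Lower bounds for global approximation

### 6.1. Preliminaries

**Assumption 6.1.** *The function $\omega_-$ is convex and strictly increasing on some nonempty open interval.*

This holds for undistorted probabilities and for (2.1). For the latter, write $\omega_-(1-t)=\Psi(t,t^{0.69})$, where $\Psi$ is smooth near the origin and $\partial_2\Psi(0,0)<0$. As $t\downarrow0$, the first derivative in $t$ is asymptotic to a negative multiple of $t^{-0.31}$. The second is asymptotic to a positive multiple of $t^{-1.31}$.

The problem Gap-3SAT$(d_0,g)$ takes a formula with $M$ clauses of at most three literals, in which each variable occurs in at most $d_0$ clauses. One must distinguish satisfiable formulas from those for which every assignment violates at least $gM$ clauses. It is NP-hard for suitable constants $d_0$ and $g>0$ [16, 17].

Gap-ETH [18, 19] asserts that, for suitable constants $d_0,g,c_*>0$, no deterministic algorithm solves this problem in time $O(2^{c_*M})$. The bound on occurrences is obtained from the usual formulation by the linear-size reduction of [17].

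In this section, Assumptions 2.1 and 6.1 hold, and constants may also depend on $d_0$ and $g$. The letters $K$ and $s$ denote new parameters.

### 6.2. Constructing a market from a formula

In each of a constant fraction of the periods, the investor will choose among the satisfying assignments of $b$ clauses. Risk seeking over losses discourages mixing these choices. The turnover penalty discourages inconsistent choices in different periods.

*Parameters.* Fix positive integers $k_1,k_2$ such that $[k_1/k_2,(k_1+2)/k_2]$ lies in the open interval of Assumption 6.1. Let the formula have $M$ clauses and $N\le3M$ variables. For positive integers $b\le M$ and $\kappa$, put
$$A=\lceil M/b\rceil,\qquad m=k_2A,\qquad K=8^b,\qquad\nu=\frac1{2\kappa},\qquad\Lambda=\frac m{\kappa K^2}.$$
Let $\varrho$ be either $\infty$ or a ratio of two positive integers not exceeding $m$. We require
$$m/\kappa\ge K^{k_3}, \tag{6.1}$$
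where the constant $k_3\ge2$ will be chosen large. In particular, $1\le\Lambda\le m$, and $K,\kappa,M,N$ are polynomially bounded in $m$.

*Periods.* Each period $j$ has a set $\mathcal A_j$ of *options*, and option $a$ has a *level* $\zeta_{j,a}\in[1,2]$.

- The first $k_1A$ periods have one option, of level $2$.
- The next $A$ periods are *active*. The clauses are distributed among them, at most $b$ to each. The options of an active period are the assignments to the variables of its clauses that satisfy those clauses. They receive distinct levels from $\{1+i/K:0\le i<K\}$.
- The remaining periods, of which there are at least $A$, have one option, of level $1$.

If some $\mathcal A_j$ is empty, the formula is unsatisfiable and we stop.

*Local utility.* A *histogram* $\chi$ specifies how many active periods take each of the $K$ levels. There are at most $(m+1)^K$ histograms, and we build one instance for each. Let $S^\circ(t)$ be the fraction of all periods with level above $t$ when the active periods follow $\chi$. Define
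$$\Delta(p)=m\big[\omega_-(p+1/m)-\omega_-(p)\big],\qquad h(\zeta)=\mu\int_1^\zeta\Delta(S^\circ(t))\,d(t^\alpha)\quad(1\le\zeta\le2).$$
For $1\le t<2$, we have $S^\circ(t)\in[k_1/k_2,(k_1+1)/k_2]$. Hence $\Delta(S^\circ(t))$ is nonincreasing in $t$ and lies between two positive constants.

Since $\alpha<1$, it follows that $h$ is $C$-Lipschitz and that $h(\zeta)+3B\zeta^2$ is concave for a rational constant $B>0$. Choose a constant $B_0$ so large that
$$\ell(\zeta)=\sqrt{B_0-B\zeta^2-h(\zeta)}$$
is at least one and $\sqrt B$-Lipschitz on $[1,2]$.

For a random variable $Z\in[1,2]$, we then have $h(\mathbb EZ)\ge\mathbb Eh(Z)+3B\operatorname{Var}Z$ and $\operatorname{Var}\ell(Z)\le B\operatorname{Var}Z$. Consequently,
$$(\mathbb E\,\ell(Z))^2+B(\mathbb EZ)^2+h(\mathbb EZ)\ \ge\ B_0+B\operatorname{Var}Z, \tag{6.2}$$
with equality when $Z$ is constant.

*Assets.* There is a cash asset, one asset for each variable $v$, and one asset $(j,a)$ for each period $j$ and option $a\in\mathcal A_j$. For a plan $\mathbf w$, write
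$$p_{j,a}=w_{j,(j,a)}/\nu,\qquad u_{j,v}=2N\,w_{j,v},\qquad z_j=\sum_a\zeta_{j,a}p_{j,a}.$$
In period $j$, asset $(j,a)$ has expected return $-s\zeta_{j,a}/\nu$, and all other assets have expected return zero. Thus $G\mathbf w=-s\mathbf z$.

Let $\Pi_j(\mathbf w_j)$ be the sum of the squares of the linear forms
$$w_{j,(l,a)}\ \ (l\ne j),\qquad\sum_ap_{j,a}-\mathbf 1^\top\mathbf w_j,\qquad u_{j,v}-\sum_ap_{j,a}\,a(v).$$
The last form is included for each variable $v$ in the clauses of period $j$, and $a(v)\in\{0,1\}$ is its value under option $a$.

*Costs.* For a large integer $P$, let $\ell_{j,a}$ be a rational number within $1/P$ of $\ell(\zeta_{j,a})$. Define positive definite matrices $H_j$ by
$$\frac{\mathbf w_j^\top H_j\mathbf w_j}{2s^\alpha}=\frac1m\Big[\Big(\sum_a\ell_{j,a}p_{j,a}\Big)^2+Bz_j^2\Big]+P\,\Pi_j(\mathbf w_j)+\frac{\|\mathbf w_j\|_2^2}{m^2}. \tag{6.3}$$
Set $\tau_2=s^\alpha/K^2$ and $\tau_1=\tau_2/\varrho$. Finally, let $\xi=\prod(1-s\zeta)$, where the product runs over the levels of all $m$ periods under $\chi$.

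### 6.3. Analysis of the construction

Call a plan *ideal* if $\Pi_j(\mathbf w_j)=0$ and $\mathbf 1^\top\mathbf w_j=1$ for all $j$. Ideal plans are not required to be self-financing. For any plan, define
$$\Phi(\mathbf p)=\frac1m\sum_j\Big[\Big(\sum_a\ell(\zeta_{j,a})p_{j,a}\Big)^2+Bz_j^2\Big]-V(-\mathbf z),$$
$$F_0(\mathbf w)=\Phi(\mathbf p)+\frac1{K^2}\Big(\frac{\|\mathbf w\|_1}\varrho+\sum_{j<m}\|\mathbf w_{j+1}-\mathbf w_j\|_1\Big).$$
These functions do not depend on $s$ or $P$.

A satisfying assignment selects one option in each period. We call $\chi$ *correct* if it arises in this way. In that case, let $\mathbf w^\circ$ be the ideal plan in which $\mathbf p_j^\circ$ is the unit vector of the selected option and $u^\circ_{j,v}$ is the value of $v$ for all $j$.

The cash holding of $\mathbf w^\circ$ is constant in time. All its holdings are nonnegative, because $\nu\le1/2$. Therefore
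$$F_0(\mathbf w^\circ)=\Phi(\mathbf p^\circ)+\frac1{K^2}\Big(\frac m\varrho+2\nu(m-1)\Big),\qquad\Phi(\mathbf p^\circ)\le C. \tag{6.4}$$

**Lemma 5.** *One can choose integers $P$ and $1/s$, at most $m^C$ and with $s^\alpha$ rational, such that the following statements hold.*

*(a) For every feasible $\mathbf w$ with $s^{-\alpha}F(\mathbf w)\le m^3$, there is an ideal plan $\tilde{\mathbf w}$ with the same values $u_{1,v}$ and with $F_0(\tilde{\mathbf w})\le s^{-\alpha}F(\mathbf w)+1/m$.*

*(b) If $\chi$ is correct, some feasible plan has $s^{-\alpha}F\le F_0(\mathbf w^\circ)+2/m$.*

*Each instance satisfies Assumption 3.1, has size at most $m^C$, and can be built in time $m^C$.*

*Proof.* We have
$$s^{-\alpha}F(\mathbf w)\ge m^{-2}\|\mathbf w\|_2^2+P\sum_j\Pi_j(\mathbf w_j)-(2\|\mathbf w\|_1/\nu)^\alpha .$$
Under the hypothesis of (a), this gives $\|\mathbf w\|_1\le R'$, where $m\le R'\le m^C$ and $R'$ is independent of $s$ and $P$. It also gives $\Pi_j(\mathbf w_j)\le m^C/P$. Self-financing gives $|x_j-1|\le s\|\mathbf z\|_1\le sm^C$.

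In each period $j$, make the following changes in order:

1. Set the holdings $w_{j,(l,a)}$ with $l\ne j$ to zero.
2. Adjust one $p_{j,a}$ so that $\sum_ap_{j,a}=1$.
3. Set $u_{j,v}=\sum_ap_{j,a}a(v)$ for the variables of that period.
4. Adjust the cash holding so that the wealth is one.

The result $\tilde{\mathbf w}$ is ideal, and $\|\tilde{\mathbf w}-\mathbf w\|_1\le m^C(s+P^{-1/2})$. The first period has no clauses, so the values $u_{1,v}$ are unchanged.

On the $\ell_1$ ball of radius $R'+1$, Lemma 1(b) shows that $F_0$ is Hölder continuous of order $\theta$ with constant $m^C$. On this ball, replacing $\ell(\zeta_{j,a})$ by $\ell_{j,a}$ changes $F_0$ by at most $m^C/P$. After this replacement, $s^{-\alpha}F$ exceeds $F_0$ by exactly the last two terms of (6.3), summed over $j$. Thus (a) holds when $P$ and $1/s$ are sufficiently high fixed powers of $m$. Since $\alpha$ is rational, the power can be chosen to make $s^\alpha$ rational.

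For (b), put $x_j=\prod_{l<j}(1-sz_l^\circ)$ and $\mathbf w_j=x_j\mathbf w_j^\circ$. This plan is feasible by the definition of $\xi$, and $\|\mathbf w-\mathbf w^\circ\|_1\le2sm^2$. It has $\Pi_j(\mathbf w_j)=0$, and the last terms of (6.3) sum to at most $1/m$. The same continuity estimates prove (b).

The spread of expected returns is at least $s$ in every period. All other bounds on the data follow directly from their definitions. □

The next lemma is the central estimate.

**Lemma 6.** *Let $\chi$ be correct, and let $\mathbf w$ be an ideal plan with $F_0(\mathbf w)\le F_0(\mathbf w^\circ)+E$, where $0\le E\le1$. Set $v$ true exactly when $u_{1,v}>1/2$. This assignment violates at most $CK^2(E+\Lambda^{-\theta})M$ clauses.*

*Proof.* *Step 1: short positions.* Put
$$e_j=\sum_a(-p_{j,a})_+,\qquad\bar e=\frac1m\sum_je_j,\qquad T_v=\sum_{j<m}|u_{j+1,v}-u_{j,v}|.$$
Then $\|\mathbf p_j\|_1=1+2e_j$. The first and last periods have one option, so $e_1=e_m=0$.

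Option assets are held only in their own period. Hence the total turnover is at least
$$2\nu(m-1)+4\nu m\bar e+\frac1{2N}\sum_vT_v .$$
Also, $\|\mathbf w\|_1\ge m$. Comparing with (6.4) yields
$$2\Lambda\bar e+\frac1{2NK^2}\sum_vT_v+\Phi(\mathbf p)-\Phi(\mathbf p^\circ)\le E. \tag{6.5}$$
By Lemma 1(a), $\Phi(\mathbf p)\ge B\sigma(\mathbf z)^2-C\sigma(\mathbf z)^\alpha$. Thus (6.5) implies $\sigma(\mathbf z)\le C$ and $\bar e\le C/\Lambda$.

Let $\bar{\mathbf p}_j=(\mathbf p_j)_+/(1+e_j)$. This is a probability vector with $\|\mathbf p_j-\bar{\mathbf p}_j\|_1=2e_j$. Let $Z_j$ take the value $\zeta_{j,a}$ with probability $\bar p_{j,a}$, and put $\bar z_j=\mathbb EZ_j$. Then $\|\mathbf z-\bar{\mathbf z}\|_1/m\le4\bar e$.

Apply $x^2\ge y^2-2|y||x-y|$ to the squares in $\Phi$, and apply Lemma 1(b) to its CPT term. We obtain
$$\Phi(\mathbf p)\ge\Phi(\bar{\mathbf p})-C\bar e-C\bar e^{\,\theta}\ge\Phi(\bar{\mathbf p})-C\Lambda^{-\theta}. \tag{6.6}$$

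*Step 2: mixing options.* The functions $S^+_{\bar{\mathbf z}}$ and $S^\circ=S^+_{\mathbf z^\circ}$ agree outside $[1,2)$. On that interval, their values are multiples of $1/m$ in $[k_1/k_2,(k_1+1)/k_2]$. For two such multiples $p,p'$, convexity gives
$$\omega_-(p')-\omega_-(p)\ge\Delta(p)(p'-p).$$
Therefore
$$\begin{aligned}-V(-\bar{\mathbf z})+V(-\mathbf z^\circ)&\ge\mu\int_1^2\Delta(S^\circ(t))\big(S^+_{\bar{\mathbf z}}(t)-S^\circ(t)\big)\,d(t^\alpha)\\&=\frac1m\sum_j\big[h(\bar z_j)-h(z_j^\circ)\big].\end{aligned}$$
Together with (6.2) and its equality case, this gives
$$\Phi(\bar{\mathbf p})-\Phi(\mathbf p^\circ)\ge\frac Bm\sum_j\operatorname{Var}Z_j. \tag{6.7}$$

Let $a_j$ maximize $\bar p_{j,a}$. Distinct levels differ by at least $1/K$, so
$$\operatorname{Var}Z_j\ge\frac{1-\sum_a\bar p_{j,a}^2}{2K^2}\ge\frac{1-\bar p_{j,a_j}}{2K^2}.$$
Put $f_j=1-\bar p_{j,a_j}+2e_j$. Combining (6.5)–(6.7) with $\bar e\le C/\Lambda$, we find
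$$\frac1m\sum_jf_j+\frac1N\sum_vT_v\le CK^2(E+\Lambda^{-\theta}). \tag{6.8}$$

*Step 3: reading off an assignment.* If $v$ occurs in a clause of period $j$, then $|u_{j,v}-a_j(v)|\le f_j$. Hence $|u_{1,v}-a_j(v)|\le f_j+T_v$.

Consider a clause of period $j$. If $f_j<1/4$ and $T_v<1/4$ for each of its variables, the rounded assignment agrees with $a_j$ on that clause and therefore satisfies it. The number of violated clauses is thus at most
$$4b\sum_jf_j+4d_0\sum_vT_v .$$
Since $bm\le2k_2M$ and $N\le3M$, the result follows from (6.8). □

**Proposition 1.** *There are constants $k_3$ and $c_0>0$ with the following property. Suppose that (6.1) holds and*
$$\varepsilon m\,(1/\varrho+1/\kappa)\le c_0. \tag{6.9}$$
*Then weakly $\varepsilon$-optimal plans for the at most $(m+1)^K$ instances above decide Gap-3SAT$(d_0,g)$, with polynomial additional work per instance.*

*Proof.* Round each returned plan as in Lemma 6. Accept if some resulting assignment violates fewer than $gM$ clauses. A formula in the negative case is never accepted.

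Suppose that the formula is satisfiable, and consider a correct histogram. Put $\Lambda'=m(1/\varrho+1/\kappa)/K^2$, so that $1\le\Lambda'\le m^2$. Let $\mathbf w^*$ be any global minimizer, and put $J^*=s^{-\alpha}J(\mathbf w^*)$. By Lemma 5(b), (6.4), Lemma 1(a) and (6.3),
$$B\sigma(\mathbf z^*)^2\le J^*\le C\Lambda'+C\sigma(\mathbf z^*)^\alpha .$$
It follows that $J^*+\sigma(\mathbf z^*)^\alpha\le C\Lambda'$. By (6.9), a weakly $\varepsilon$-optimal plan $\hat{\mathbf w}$ therefore satisfies
$$s^{-\alpha}F(\hat{\mathbf w})\le F_0(\mathbf w^\circ)+\frac2m+\frac{Cc_0}{K^2}.$$

Since $m\ge8^{k_3}$, the right side is at most $m^3$ when $k_3$ is large and $c_0\le1$. Lemmas 5(a) and 6 then apply with $E=3/m+Cc_0/K^2$, which is at most one for small $c_0$. Using $1/m\le\Lambda^{-\theta}$ and $\Lambda\ge K^{k_3-2}$, the fraction of violated clauses is at most
$$C\big(c_0+K^{\,2-\theta(k_3-2)}\big).$$
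Here $K\ge8$, and $C$ is independent of $k_3$ and $c_0$. The fraction is less than $g$ when $k_3$ is large and $c_0$ is small. □

**Theorem 2.** *Let Assumptions 2.1 and 6.1 hold. Consider deterministic algorithms that return weakly $\varepsilon$-optimal plans for instances satisfying Assumption 3.1, with all $H_j$ positive definite.*

*(a) Under Gap-ETH, there are constants $c,\varepsilon_0>0$ such that the running time*
$$(1/\varepsilon)^{c\varrho/\varepsilon}\cdot\mathrm{poly}(\mathrm{size})$$
*is impossible in each of the following settings:*

- *a rational ratio $\varrho>0$ is fixed, and $\varepsilon\in(0,1/2]$ is part of the input;*
- *an accuracy $\varepsilon\in(0,\varepsilon_0]$ is fixed, and all finite ratios $\varrho\ge1$ are allowed.*

*(b) Unless P = NP, for no fixed rational $\varrho>0$ can the running time be polynomial in the size and $1/\varepsilon$.*

*(c) There is a constant $\varepsilon_1>0$ such that, unless P = NP, no polynomial-time algorithm achieves accuracy $\varepsilon_1$ on the instances with $\tau_1=0$.*

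*Proof.* We may assume that $M$ is as large as needed in terms of the fixed parameters.

For fixed $\varrho$, choose
$$\kappa=\lceil\varrho\rceil,\qquad b=\Big\lfloor\frac{\log_8M}{2k_3}\Big\rfloor,\qquad\varepsilon=\frac{c_0\varrho}{2m}. \tag{6.10}$$
Then $K^{k_3}\le\sqrt M\le m/\kappa$, so (6.1) and (6.9) hold. Moreover,
$$(\varrho/\varepsilon)\log(1/\varepsilon)\le C(M/b)\log M\le CM,$$
with $C$ independent of $\varrho$.

For fixed small $\varepsilon$, choose
$$b=\Big\lfloor\frac1{k_3}\log_8\frac{c_0}{4\varepsilon}\Big\rfloor$$
and let $\varrho=\kappa$ be an integer with
$$2\varepsilon m/c_0\le\kappa\le4\varepsilon m/c_0. \tag{6.11}$$
If $\varepsilon_0$ is small, then $b\ge1$, $\kappa\le m$ and $\log(1/\varepsilon)\le Cb$. Conditions (6.1) and (6.9) follow from (6.11). Also,
$$(\varrho/\varepsilon)\log(1/\varepsilon)\le Cmb\le CM,$$
with $C$ independent of $\varepsilon$.

In both cases, the number of instances is $(m+1)^K=2^{o(M)}$, and each has size polynomial in $M$. By Proposition 1, an algorithm as in (a) would decide Gap-3SAT in time $2^{CcM+o(M)}$. This contradicts Gap-ETH when $c<c_*/C$.

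For (b) and (c), take constants $d_0,g$ for which Gap-3SAT is NP-hard. For (b), use (6.10) with $b=1$ instead. Both $1/\varepsilon$ and the number of instances are then polynomial in $M$.

For (c), fix a sufficiently small $\varepsilon=\varepsilon_1$. Choose $b$ and $\kappa$ as in the second case above, but take $\varrho=\infty$. Conditions (6.1) and (6.9) still hold, and $K$ is constant. There are again polynomially many instances, so a polynomial-time algorithm would give P = NP. □

**Remark 2.** Theorem 2 is a worst-case statement. The constructed markets have nonpositive expected returns, and their covariance matrices may have polynomially large condition numbers. It does not exclude faster algorithms for restricted classes of markets.

## 7. Conclusion

This study gave a global approximation scheme for the multi-period sparse behavioral portfolio model with a positive holding penalty. Under the stated assumptions and Gap-ETH, the nonpolynomial factor in its running time has the optimal form $(1/\varepsilon)^{\Theta(\varrho/\varepsilon)}$ for $\varrho=\tau_2/\tau_1\ge1$.

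The two regularizers have opposite computational effects. The turnover penalty carries information from one period to the next. The holding penalty bounds the cost of discarding that information by liquidation. Without it, a fixed accuracy is already out of reach in polynomial time unless P = NP.

The results are theoretical, and the constants in Algorithm 1 are large. Its running time is polynomial in the magnitude $\Gamma$, and we do not know whether this can be improved to a polynomial in $\log\Gamma$. We have also proved no lower bound for $\tau_2=0$, where only ranks and wealth couple the periods.
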